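# Pooling Bias from Unobserved Groups in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stratifying a regression discontinuity design removes the bias caused by a changing mix of heterogeneous groups, but it requires group labels. I ask how much of this pooling bias can be removed when the labels are never observed. For two groups, I determine the minimax rate up to constants, without covariates, proxies, or any separation between the groups. When the group composition is rougher than the within-group regression functions and the treatment effect is common to both groups, the rate lies strictly between those of the pooled and the stratified estimators. Three moments of the outcome attain it when the errors have known variance and no skewness. For vertically shifted groups, the pooled rate can be beaten even when the common error distribution is unknown. Five moments then attain a different rate, whose least favorable designs contain binary heterogeneity at two different scales. For well separated groups, missing labels cost only a constant factor.

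**Keywords:** RD Designs, Pooling Bias, Unobserved Heterogeneity, Finite Mixtures, Minimax Rates, Honest Inference

**JEL Codes:** C14, C21

## 1 Introduction

A regression discontinuity (RD) estimator compares units on either side of a cutoff and must use some units at a distance from it. If the population consists of groups with different outcomes, any drift in the group shares over that distance enters the comparison. Großbölting (2026) calls the resulting error *pooling bias* and removes it with a Stratified RD estimator, which estimates the effect within each group.

Many relevant groups are not recorded, for example patients with an undiagnosed condition or households with informal income. The base RD estimator, a local polynomial regression on the pooled sample, then seems to be the only option. However, a change in composition and a treatment effect leave different traces. A common treatment effect shifts the outcome distribution, whereas a change in composition also alters its shape. This raises a question: how much pooling bias can be removed without observing the groups?

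In this paper I answer this question for two groups. The difficulty is that two groups can be far enough apart to bias the base RD estimator and still too close to be told apart. I show that, for common treatment effects, the answer is described by one family of rates $\rho_n(\nu)$. It runs from the stratified rate at $\nu=0$ to the pooled rate at $\nu=\infty$.

If the errors have known variance and no skewness, the minimax rate has index $\nu=4$ (Theorem 1). If the groups are vertical shifts of each other and share an unknown error distribution, the index is $\nu=8+16s$, where $s$ is the smoothness of the group share (Theorem 2). If the errors may be skewed differently in the two groups, the index is $\infty$ and the base RD estimator is rate optimal (Proposition 4). In each case the upper and lower bounds match without logarithmic factors.

**Related Literature.** I use the uniform framework of Armstrong and Kolesár (2018, 2020). Their near-optimality results for linear estimators concern convex classes of regression functions with Gaussian errors. Here the conditional mean is tied to the shape of the outcome distribution, and linear estimators can have a suboptimal rate. Covariate adjustment (Calonico et al. 2019; Noack et al. 2023; Großbölting 2026) requires observed covariates. Section 3.6 of the last paper announces, as work in progress, that stratification can improve the rate when the orders of smoothness differ. My results determine how much of that improvement requires labels. Latent variables enter RD designs in Gerard et al. (2020), who bound effects under manipulation, and in Eckles et al. (2022), who exploit noise in the running variable.

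Recovering a mixture from its moments goes back to Pearson (1894). Dong and Lewbel (2011) use moments to identify an unobserved binary regressor. The closest rate results are those of Hardt and Price (2015), Heinrich and Kahn (2018), and Wu and Yang (2020). They treat a single mixture with nearly coinciding components, so no smoothing bias arises. I borrow two devices from this literature. Polynomials that vanish on the support of a mixing distribution enter the upper bounds (Lindsay 1989; Wu and Yang 2020). Moment matching, Gauss quadrature and Hermite expansions enter the lower bounds (Wu and Yang 2020).

Huang et al. (2013) and Butucea et al. (2017) estimate mixtures of smooth regressions at a fixed, identified model. Henry et al. (2014) study identification from varying mixture weights, and Kitamura and Laage (2018) obtain identification from non-parallel regression functions. The results below are uniform over all gaps between the groups and include designs in which the mixture itself is not identified.

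## 2 Setup and Motivation

Let $(Y_i,X_i,Z_i)$, $i\le n$, be i.i.d. with $Z_i\in\{0,1\}$. **Only $(Y_i,X_i)$ is observed.** The cutoff is zero, $T_i=\mathbb 1\{X_i\ge0\}$, and

$$Y_i=m(X_i,Z_i)+\tau(X_i,Z_i)T_i+e_i,\qquad E[e_i\mid X_i,Z_i]=0 .$$

With $g(x)=P(Z_i=1\mid X_i=x)$, the target is the usual RD parameter

$$\tau=g(0)\tau(0,1)+(1-g(0))\tau(0,0).$$

Let $\mathcal F_p(M)$ be the set of functions on $[-1,1]$ whose $(p-1)$-th derivative is $M$-Lipschitz. Fix integers $1\le s\le p$, constants $L>0$ and $\eta\in(0,1/2)$, and a sufficiently large constant $B$. The bound $M\in[0,1]$ may depend on $n$.

**Assumption 1 (Smoothness and Regularity).**

1. $X_i$ has a density on $[-1,1]$ with values in $[1/B,B]$.
2. For both $z$, the functions $m(\cdot,z)$ and $m(\cdot,z)+\tau(\cdot,z)$ lie in $\mathcal F_p(M)$ and are bounded by $B$ in absolute value.
3. $g\in\mathcal F_s(L)$ and $\eta\le g\le1-\eta$.
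4. $E[e_i^{10}\mid X_i,Z_i]\le B$.

Pooling bias dominates the within-group smoothing bias if $s<p$ or $M\to0$.

### 2.1 Removing Pooling Bias without Labels: A Stylized Example

This subsection is heuristic. Following the stylized example in Großbölting (2026), let $Y_i=\alpha+\beta Z_i+\tau T_i+e_i$, so that $M=0$, and let the errors be standard normal. The first three cumulants of $Y_i$ given $X_i=x$ are

$$\kappa_1=\alpha+\tau\mathbb 1\{x\ge0\}+\beta g,\qquad \kappa_2=1+\beta^2g(1-g),\qquad \kappa_3=\beta^3g(1-g)(1-2g).$$

Hence, for $\beta\neq0$,

$$\kappa_1+\frac{\kappa_3}{2(\kappa_2-1)}=\alpha+\frac\beta2+\tau\mathbb 1\{x\ge0\}.\tag{1}$$

The skewness-corrected mean in (1) does not involve the composition and jumps by exactly $\tau$.

The correction divides by a quantity of order $\beta^2$, which suggests an estimation error of order $\beta^{-2}n^{-1/2}$. The base RD estimator has an error of order $|\beta|^{1/(2s+1)}n^{-s/(2s+1)}$. The first is small for large gaps and the second for small gaps. They cross at $|\beta|=n^{-1/(8s+6)}$, where both equal $n^{-(4s+1)/(8s+6)}$. This is the usual nonparametric rate for $s+1/4$ derivatives. Theorem 1 confirms that, in this example, the shape of the outcome distribution is worth exactly a quarter of a derivative.

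## 3 General Results

For a class $\mathcal F$ of distributions, define the minimax risk

$$\mathcal R_n(\mathcal F)=\inf_{\hat\tau}\sup_{P\in\mathcal F}\big(E_P(\hat\tau-\tau)^2\big)^{1/2},$$

where the infimum is over all estimators based on $(Y_i,X_i)_{i\le n}$. All statements hold for sufficiently large $n$. Unless noted otherwise, the implied constants depend only on $(s,p,L,\eta,B)$.

### 3.1 A Family of Rates

For $\nu\ge0$ let

$$\rho_n(\nu)=\max\Big\{\big(n^{-(s\nu+1)}\big)^{\frac1{(2s+1)\nu+2}},\ \big(M^{1/p}\,n^{-(s\nu+1)}\big)^{\frac1{(2s+1)\nu+2+1/p}}\Big\},$$

and let $\rho_n(\infty)=n^{-s/(2s+1)}$.

The endpoints are standard. The rate $\rho_n(0)$ is that of a within-group local polynomial estimator, and so is available with labels and a common treatment effect. The rate $\rho_n(\infty)$ is that of the base RD estimator. Each term in $\rho_n(\nu)$ is a weighted geometric mean of its value at $\nu=0$ and $\rho_n(\infty)$. Thus, if $s<p$ or $M\to0$, a smaller index gives a strictly faster rate.

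### 3.2 Known Error Moments

**Definition 1.** For $C_{\Delta\tau}\in[0,1]$, the class $\mathcal F^{Known}(M,C_{\Delta\tau})$ contains the distributions that satisfy Assumption 1 and

$$E[e_i^2\mid X_i,Z_i]=1,\qquad E[e_i^3\mid X_i,Z_i]=0,\qquad \sup_x|\tau(x,1)-\tau(x,0)|\le C_{\Delta\tau}.$$

The two regression functions may have different slopes, cross, or coincide.

**Theorem 1 (Minimax Rate with Known Error Moments).**

$$\mathcal R_n\big(\mathcal F^{Known}(M,C_{\Delta\tau})\big)\asymp\max\big\{\rho_n(4),\ C_{\Delta\tau}^{1/(2s+1)}\rho_n(\infty)\big\}.$$

*The estimator in section 4 attains this rate. The lower bound holds even if the errors are known to be standard normal.*

*Proof.* See appendices B and D. □

The second term arises because, with heterogeneous effects, the target itself depends on $g(0)$. Improving on the pooled rate therefore requires $C_{\Delta\tau}\to0$.

### 3.3 Unknown Error Distribution

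Equation (1) is unavailable if the variance and skewness of the errors are unknown. Even a bimodal outcome distribution could then be due to the errors. Only *changes* in shape along the running variable are informative.

**Definition 2.** The class $\mathcal F^{Unknown}(M)$ contains the distributions that satisfy Assumption 1 and

$$Y_i=m(X_i,0)+\beta Z_i+\tau(X_i,0)T_i+e_i,\qquad e_i\text{ independent of }(X_i,Z_i).$$

The gap $\beta$ and the distribution of $e_i$ are unknown.

The errors need not be symmetric, unimodal, or continuous.

**Theorem 2 (Minimax Rate with an Unknown Error Distribution).**

$$\mathcal R_n\big(\mathcal F^{Unknown}(M)\big)\asymp\rho_n(8+16s).$$

*The estimator in section 4 attains this rate.*

*Proof.* See appendices C and D. □

Using five moments instead of three would suggest the index $8$. The extra $16s$ arises because the error can contain a binary component of its own. In the least favorable pair of designs, the outcome contains a coarse binary variable of size $D$ and a fine one of size $D^{1+4s}$. The designs disagree about which is the group and which is part of the error.

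Close to the cutoff, a change in the coarse composition imitates a treatment effect. Further out, the skewness it creates would become detectable. By then the fine composition has had enough room to take over, and the coarse composition is used only to cancel the remaining skewness.

**Table 1: Exponent $r$ in the rate $n^{-r}$, common treatment effects**

| | Labels observed | Known error moments | Unknown error distribution | Base RD |
|---|---|---|---|---|
| $s=1,\ p=2,\ M=1$ | $2/5$ | $10/29$ | $50/149$ | $1/3$ |
| $s=1,\ M=0$ | $1/2$ | $5/14$ | $25/74$ | $1/3$ |
| $s=2,\ M=0$ | $1/2$ | $9/22$ | $81/202$ | $2/5$ |

**Remark 1 (Honest Inference).** By Markov's inequality, both theorems yield honest confidence intervals whose length is of the order of the stated rate. At any level above $1/2$, no honest interval has a worst-case expected length of smaller order (appendix D).

### 3.4 Separated Groups

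The worst-case gains in Table 1 are modest, because they are determined by gaps that shrink with $n$. For a fixed gap, where pooling bias is most severe, the stratified rate is recovered in full.

**Corollary 3 (Stratified Rate without Labels).** *Fix $\Delta_0>0$ and consider distributions with $|m(0,1)-m(0,0)|\ge\Delta_0$. Uniformly over such distributions in $\mathcal F^{Known}(M,0)$, the estimator of Theorem 1 has root MSE $O(\rho_n(0))$. The same holds in $\mathcal F^{Unknown}(M)$ if the estimator searches only over such distributions. The constants depend on $\Delta_0$.*

*Proof.* See appendix C.III. □

### 3.5 Limits to Bias Removal

**Proposition 4 (Skewed Errors and Multiple Groups).**

*(a) If the condition on $E[e_i^3\mid X_i,Z_i]$ is dropped from $\mathcal F^{Known}(M,0)$, the minimax risk is of order $\rho_n(\infty)$. The lower bound holds for one fixed, known pair of group-specific error distributions.*

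*(b) Consider $K\ge 2$ vertically shifted groups with a common treatment effect and standard normal errors. Let the shares lie in $\mathcal F_s(L)$ and be bounded below by a sufficiently small constant. Then the minimax risk is at least of order $\rho_n(4K-4)$, with constants depending on $K$.*

*Proof.* See appendix D.III. □

A polynomial improvement on the pooled rate thus requires both a restriction on the errors and a bound on the number of groups.

## 4 Implementation

**Bandwidths.** Let $\delta$ be the rate in Theorem 1 or Theorem 2, and let $\nu=4$ or $\nu=8+16s$ accordingly. Define

$$h=\frac1{n\delta^2},\qquad H=\min\{1,(\delta/M)^{1/p}\},\qquad D=\frac{\delta}{h^s},\tag{2}$$

with $H=1$ if $M=0$. At bandwidth $h$ the standard error of a local mean is of order $\delta$. At bandwidth $H$ the within-group smoothing bias is at most of order $\delta$. For gaps up to $D$, so is the pooling bias at bandwidth $h$.

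The quantity $D^\nu H/h=n^{s\nu+1}\delta^{(2s+1)\nu+2}H$ increases in $\delta$ and equals one at $\delta=\rho_n(\nu)$. At $\delta=\rho_n(\infty)$ one has $D=1$ and $h\le H$. It follows that $\rho_n(0)\le\rho_n(\nu)\le\delta\le\rho_n(\infty)$ and

$$D\le1,\qquad h\le D^\nu H,\qquad MH^p\le\delta,\qquad \delta^2\le h.\tag{3}$$

Moreover $h\le n^{-\nu/((2s+1)\nu+2)}\to0$, and $C_{\Delta\tau}\le D$ in Theorem 1.

For a sufficiently small constant $h_0\in(0,1]$, the estimator uses the four bandwidths

$$w_1=h_0h,\qquad w_2=h_0h/D^4,\qquad w_3=h_0H,\qquad w_4=h_0/(n\rho_n(0)^2).$$

**Estimator.** Let $j_0=3$ for Theorem 1 and $j_0=5$ for Theorem 2. For a candidate distribution $P$, define

$$\mathcal D(P)=\max_{k\le4}\ \max_{1\le j\le j_0}\ \sup_{I\subset[-w_k,w_k]}\frac1{\sqrt{nw_k}}\Big|\sum_{i:X_i\in I}\big(Y_i^j-E_P[Y^j\mid X=X_i]\big)\Big|,$$

where $I$ ranges over intervals. Choose $\tilde P$ in the class with $\mathcal D(\tilde P)\le\inf\mathcal D+1$, and report its RD parameter $\tilde\tau$.

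The conditional moment functions form a separable set in the sup norm. Searching over a countable dense subset therefore gives a measurable choice. The minimization is not convex, and I make no claim about its computational cost.

## 5 Conclusion

Part of the pooling bias in an RD design can be removed without observing the groups that cause it. For two groups, this paper determines how large that part is and how it depends on what is known about the errors. Labels matter most for groups whose outcomes differ only slightly. Two cases remain open: non-parallel groups with an unknown error distribution, and the exact rate for three or more groups.

# Appendix

**Notation**

- Put $S=2Z-1$ and $\gamma=2g-1$, and write $\theta=E[Y\mid X,Z]=c(X)+a(X)S$. Thus $c$ is the midpoint of the two groups and $a$ is half their gap. The pooled regression function is $\mu=c+a\gamma$.
- The jump of a function is $[f]=f(0+)-f(0-)$. Hence $\tau=[\mu]=[c]+[a]\gamma(0)$.
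- $P$ is the true distribution. A tilde marks objects that belong to the fitted distribution $\tilde P$.
- A *half-window* is $W=[-w,0)$ or $W=[0,w]$, with $w\in\{w_1,\dots,w_4\}$. On it I use the submultiplicative norm $\|f\|=\sup_W|f|+w\operatorname{Lip}_W(f)$.
- Each half-window is split into $J$ *bins* of equal length, where $J$ is a large constant. The average of $f(X_i)$ over the sample points in a bin $I$ is $\langle f\rangle_I$.
- In appendices A to C, the constants in $\lesssim$ and $O(\cdot)$ do not depend on $J$ or $h_0$.

## A Preliminary Results

**Lemma A.1 (Polynomials).** *Let $Q,Q_1,Q_2$ be polynomials of degree at most $4p$ on a half-window $W$. For $J$ large enough:*

1. *$\|Q\|\lesssim\sup_W|Q|$ and $\|Q_1\|\|Q_2\|\lesssim\sup_W|Q_1Q_2|$.*
2. *On some bin, $Q$ does not change sign and $|Q|\ge\frac12\sup_W|Q|$.*
3. *If all bins contain sample points, $|f-Q|\le\xi$ on $W$, and $|\langle f\rangle_I|\le\xi$ for every bin, then $\sup_W|f|\le5\xi$.*

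*Proof.* After rescaling $W$ to unit length, part 1 follows from compactness of the unit sphere in a finite-dimensional space. By part 1, $Q$ oscillates by $O(\sup_W|Q|/J)$ on each bin, which gives part 2. In part 3, $|\langle Q\rangle_I|\le2\xi$ for every bin, so $\sup_W|Q|\le4\xi$ by part 2. □

On each half-window, $c$ and $a$ are within $O(Mw^p)$ of their one-sided Taylor polynomials at zero of degree $p-1$, in the norm $\|\cdot\|$. Likewise $\gamma$ is within $O(w^s)$ of its Taylor polynomial of degree $s-1$. The same argument on an interval of unit length, together with boundedness and part 1, shows that $c$, $a$ and $\gamma$ have Lipschitz constants $O(1)$ on each side.

Let $\mathcal E$ be the event that, for each of the four bandwidths $w$, every bin contains at least $nw/(2BJ)$ sample points. Define

$$\Xi=2\mathcal D(P)+1,\qquad \epsilon_w=\frac{J\,\Xi}{\sqrt{nw}},\qquad \zeta=\frac{J\,\Xi}{\sqrt{h_0}}\,\delta\ \ge\ \delta .$$

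By (2) and (3),

$$\epsilon_{w_1}=\zeta,\qquad \epsilon_{w_2}=\zeta D^2,\qquad \epsilon_{w_3}\le\zeta D^{\nu/2},\qquad Mw_k^p\le\delta\ \ (k\le3).\tag{4}$$

**Lemma A.2 (Moment Comparison).** *$E\Xi^2\lesssim1$ and $P(\mathcal E^c)=o(1/n)$, uniformly over the class. On $\mathcal E$, every bin $I$ of a half-window of length $w$ and every $\psi(x,y)=\sum_{j=0}^{j_0}\psi_j(x)y^j$ satisfy*

$$\big|\big\langle E[\psi(X,Y)\mid X]-\tilde E[\psi(X,Y)\mid X]\big\rangle_I\big|\lesssim\epsilon_w\sum_{j\ge1}\|\psi_j\|.\tag{5}$$

*Proof.* Condition on the running variables and sort them. Each sum in $\mathcal D(P)$ is a difference of two partial sums of independent centered variables with bounded variances. Doob's inequality, together with the bound $2Bnw$ on the expected number of points in $[-w,w]$, gives $E\mathcal D(P)^2\lesssim1$.

The expected number of points in a bin is at least $nw/(BJ)$, and $nw\ge h_0\delta^{-2}\ge h_0n^{2/3}$. A Chernoff bound gives the claim about $\mathcal E$.

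Since $\mathcal D(P)+\mathcal D(\tilde P)\le\Xi$, the sum of $E[Y^j\mid X=X_i]-\tilde E[Y^j\mid X=X_i]$ over any subinterval of $[-w,w]$ is at most $\Xi\sqrt{nw}$ in absolute value. By summation by parts, inserting the weights $\psi_j(X_i)$ multiplies this bound by at most $\|\psi_j\|$. Dividing by the number of points in $I$ gives (5). □

Inequality (5) is deterministic, so $\psi$ may depend on both distributions. Since $|\tilde\tau-\tau|\le4B$ and $\delta\ge n^{-1/2}$, the upper bounds in both theorems follow from

$$|\tilde\tau-\tau|\lesssim\zeta\quad\text{on }\mathcal E.\tag{6}$$

The rest of appendices A to C takes place on $\mathcal E$.

**Lemma A.3 (Pooled Bound).** *On either half-window $W$ of length $w_1$,*

$$\sup_W|\mu-\tilde\mu|\lesssim\zeta+h^s\sup_W(|a|+|\tilde a|).$$

*Proof.* In $\mu=c+a\gamma$, replace first $\gamma$ and then $c$ and $a$ by their Taylor polynomials. This shows that $\mu$ is within $O(h^s\sup_W|a|+\delta)$ of a polynomial, and similarly for $\tilde\mu$. Apply (5) with $\psi=y$, and then Lemma A.1(3). □

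## B Upper Bound with Known Error Moments

Under both distributions, $Y$, $Y^2-1$ and $Y^3-3Y$ have means $\theta$, $\theta^2$ and $\theta^3$ given $(X,Z)$, where $\theta$ is the respective group mean. Hence (5) also holds with $\theta$ in place of $Y$.

**Lemma B.1 (Recovering the Group Means).** *There is a constant $C_1$ with the following property. On a half-window of length $w$, suppose that $A=\max\{\|a\|,\|\tilde a\|\}>C_1Mw^p$. Then, for some sign $\sigma\in\{-1,1\}$,*

$$\|c-\tilde c\|+\|a-\sigma\tilde a\|\lesssim Mw^p+\epsilon_w/A^2 .$$

*Proof.* By the triangle inequality, one can choose $\sigma$ so that $f=a+\sigma\tilde a$ has $\|f\|\ge A$. Put $d=c-\tilde c$, $b=a-\sigma\tilde a$ and $u=\max\{\|d\|,\|b\|\}$. The quadratics

$$q=(y-c)^2-a^2,\qquad \tilde q=(y-\tilde c)^2-\tilde a^2$$

vanish at the group means under $P$ and $\tilde P$ respectively. Their difference is linear in $y$:

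$$\ell=q-\tilde q=-2d\,(y-\bar c)-bf,\qquad \bar c=(c+\tilde c)/2 .$$

Thus $\psi=q^2-\tilde q^2=(q+\tilde q)\ell$ is cubic in $y$, with coefficients of norm $O(u)$. It equals $-\ell^2$ at the group means under $P$ and $+\ell^2$ at those under $\tilde P$.

At the four group means, $y-\bar c$ takes the values $d/2\pm a$ and $-d/2\pm\tilde a$. These sum to zero, and their squares sum to $d^2+2a^2+2\tilde a^2\ge f^2$. Each group has probability at least $\eta$, so

$$\tilde E[\psi(X,\theta)\mid X]-E[\psi(X,\theta)\mid X]\ge4\eta\,(d^2+b^2)f^2 .$$

By (5), $\langle(d^2+b^2)f^2\rangle_I\lesssim\epsilon_wu$ for every bin.

If $u\le C_1Mw^p$, the claim holds. Otherwise let $v\in\{d,b\}$ have norm $u$. Both $v$ and $f$ differ from their Taylor polynomials by a fraction $O(1/C_1)$ of their norms. For $C_1$ large, parts 1 and 2 of Lemma A.1 give a bin on which $|vf|\gtrsim uA$. Hence $u^2A^2\lesssim\epsilon_wu$. □

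**Proof of (6) for Theorem 1.** Call a side of the cutoff *separated* if $A\ge D$ on its half-window of length $w_3$.

Consider a separated side. Since $Mw_3^p\le Dh^s$ and $h\to0$, Lemma B.1 applies. By (4) with $\nu=4$,

$$|c-\tilde c|+|a-\sigma\tilde a|\lesssim\zeta,\qquad\text{and hence}\qquad \mu-\tilde\mu=a(\gamma-\sigma\tilde\gamma)+O(\zeta).\tag{7}$$

Now pass to the smaller half-window of length $w_1$. Let $Q_1$ and $Q_2$ be the Taylor polynomials of $a$ and $\gamma-\sigma\tilde\gamma$. By (7) and by (5) with $\psi=y$, all bin averages of $Q_1Q_2$ are $O(\zeta+\|Q_1\|h^s)$. Lemma A.1 gives $\|Q_1\|\|Q_2\|\lesssim\zeta+\|Q_1\|h^s$. If $Q_1\ne0$, multiply by $|a(0\pm)|/\|Q_1\|\le1$ to obtain

$$|a(0\pm)|\,|\gamma(0)-\sigma\tilde\gamma(0)|\lesssim\zeta+|a(0\pm)|h^s.\tag{8}$$

If $Q_1=0$, then (8) is trivial.

On a side that is not separated, Lemma A.3 and $Dh^s=\delta$ give $|\mu-\tilde\mu|(0\pm)\lesssim\zeta$. Together with (7) and (8), this shows that on either side

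$$|\mu-\tilde\mu|(0\pm)\lesssim\zeta+|a(0\pm)|h^s.\tag{9}$$

Recall that $|[a]|,|[\tilde a]|\le C_{\Delta\tau}\le D$, and let $C_2$ be a large constant. If $|a(0-)|\le C_2(D+\zeta)$, then (9) gives (6).

Otherwise both sides are separated. Their signs $\sigma$ agree, since opposite signs in (7) would imply $2|a(0-)|\le2D+O(\zeta)$. Therefore

$$\tau-\tilde\tau=[c-\tilde c]+[a-\sigma\tilde a]\,\sigma\tilde\gamma(0)+[a]\big(\gamma(0)-\sigma\tilde\gamma(0)\big).$$

The first two terms are $O(\zeta)$ by (7). By (8) and $|a(0-)|\ge D$, the third is $O(D(\zeta/D+h^s))=O(\zeta)$. □

## C Upper Bound with an Unknown Error Distribution

### C.I Changes in Cumulants

Let $\kappa_j(a,u)$ be the $j$-th cumulant of a variable with values $\pm a$ and mean $u$:

$$\begin{aligned}\kappa_1&=u,&\kappa_2&=a^2-u^2,\qquad \kappa_3=2u^3-2a^2u,\\ \kappa_4&=-6u^4+8a^2u^2-2a^4,&\kappa_5&=24u^5-40a^2u^3+16a^4u.\end{aligned}$$

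For $u_1,u_2\in[-a,a]$, put $A_j=\kappa_j(a,u_1)-\kappa_j(a,u_2)$ and $b=u_1-u_2$. Define $\tilde A_j$ and $\tilde b$ in the same way from $\tilde a,\tilde u_1,\tilde u_2$. The next lemma shows that the changes in cumulants two to five determine the change in the mean, with a Lipschitz bound.

**Lemma C.1 (Stability).** *There is $\eta_0\in(0,1]$ with the following property. Let $0\le\tilde a\le a\le B$ with $a>0$, and let $|b|\le\eta_0a$ and $|\tilde b|\le\eta_0\tilde a$.*

1. *$|b|\lesssim|A_2|/a+|A_3|/a^2$.*
2. *If $\tilde a>0$ and $|A_j-\tilde A_j|\le\epsilon+\omega\tilde a^{j-1}$ for $j=2,\dots,5$, with $\epsilon,\omega\ge0$, then*
$$|b-\tilde b|\lesssim\omega+\epsilon/(a\tilde a)^2.$$

*Proof.* By homogeneity, rescale to $a=1$ and $\tilde a=\lambda\le1$. This divides $b$, $\tilde b$ and $\omega$ by $a$, and replaces $\epsilon$ by $O(\epsilon/a^5)$. For part 2 it then suffices to show $|b-\tilde b|\lesssim\omega+\epsilon/\lambda^2$.

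*Step 1: Parametrization.* Within this proof, let $x=-(u_1+u_2)$, $y=(3x^2+b^2)/2-2a^2$ and $v=(x,y)$, and define $\tilde v$ likewise. Expanding the differences gives

$$(A_2,\dots,A_5)=b\,R(v)+b^3N(v),$$

where

$$R(v)=\big(x,\ y,\ 4xy-3x^3,\ 4y^2+3x^2y-6x^4\big),\qquad N(v)=(0,\ 0,\ x,\ 6x^2+y).$$

Since $3x^2-2y=4a^2-b^2$, the point $v$ lies in the compact set $\{|x|\le2,\ 3\le3x^2-2y\le4\}$. There the first two coordinates of $R$ do not vanish together. Neither do the last two: the third vanishes only if $x=0$ or $y=3x^2/4$, and the fourth then equals $4y^2$ or $-3x^4/2$. Hence, for small $\eta_0$,

$$|b|\lesssim|A_2|+|A_3|,\qquad |b|\lesssim|A_4|+|A_5|.$$

The first inequality proves part 1.

*Step 2: Gaps of different orders.* Note that $|A_j|\lesssim|b|$ and $|\tilde A_j|\lesssim\lambda^{j-1}|\tilde b|$. The second inequality above gives

$$|b|\lesssim\lambda^3(|\tilde b|+\omega)+\epsilon .$$

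Part 1, applied to $\tilde b$, then gives

$$|\tilde b|\lesssim\frac{|\tilde A_2|}{\lambda}+\frac{|\tilde A_3|}{\lambda^2}\lesssim\omega+\frac{|b|+\epsilon}{\lambda^2}\lesssim\omega+\frac{\epsilon}{\lambda^2}+\lambda|\tilde b| .$$

If $\lambda$ is below a small constant $\lambda_0$, the last term can be absorbed. Both $b$ and $\tilde b$ are then $O(\omega+\epsilon/\lambda^2)$. The constant $\lambda_0$ is unaffected by a further reduction of $\eta_0$.

*Step 3: Comparable gaps.* If $\lambda\ge\lambda_0$, both $v$ and $\tilde v$ lie in the compact set $\mathcal K=\{|x|\le2,\ 3\lambda_0^2\le3x^2-2y\le4\}$, which excludes the origin. Two facts hold on $\mathcal K$.

First, $R(v)$ and $R(\tilde v)$ are linearly independent if $v\ne\tilde v$. Suppose that $R(\tilde v)=kR(v)$. Then $\tilde v=kv$ with $k\notin\{0,1\}$, and the last two coordinates give

$$x\big(4y-3(k+1)x^2\big)=0,\qquad 4y^2+3(k+1)x^2y-6(k^2+k+1)x^4=0 .$$

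If $x=0$, then $y=0$, which is excluded. Otherwise $y=3(k+1)x^2/4$, and the second equation becomes $-\frac32(k-1)^2x^4=0$, a contradiction.

Second, $R$, $\partial_xR$ and $\partial_yR$ are linearly independent. By the first two coordinates, any vanishing combination must be a multiple of

$$R-x\,\partial_xR-y\,\partial_yR=2(3x^2-2y)\,(0,\ 0,\ x,\ 3x^2+y),$$

and this vector is nonzero on $\mathcal K$.

These facts imply that, for all real $t_1,t_2$ and all $v,\tilde v\in\mathcal K$,

$$\big|t_1R(v)+t_2\big(R(v)-R(\tilde v)\big)\big|\gtrsim|t_1|+|t_2|\,|v-\tilde v|.\tag{10}$$

To see this, take a sequence along which the right side equals one and the left side tends to zero. Pass to a subsequence on which $v$, $\tilde v$, $t_1$ and $t_2(v-\tilde v)$ converge. Distinct limits of $v$ and $\tilde v$ contradict the first fact, and equal limits contradict the second.

Finally,

$$(A_j-\tilde A_j)_{j=2}^5=(b-\tilde b)R(v)+\tilde b\big(R(v)-R(\tilde v)\big)+O\big(\eta_0^2(|b-\tilde b|+|\tilde b||v-\tilde v|)\big).$$

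For small $\eta_0$, (10) gives $|b-\tilde b|\lesssim\epsilon+\omega$. □

### C.II Comparing the Two Fits

In $\mathcal F^{Unknown}$ the half-gaps $a$ and $\tilde a$ are constants. After relabeling the groups, both are nonnegative. The argument uses only (5), which is symmetric in the two distributions, so I may assume $a\ge\tilde a$. In this appendix put $d=\tilde c-c$. Then $\tilde\tau-\tau=[d]$.

Fix a bin $I$ and draw $X$ uniformly from its sample points. Under $P$, the variable $Y-c(X)$ is the independent sum $aS+e$. Under $\tilde P$, it is the independent sum $U_I+e$, where $U_I=d(X)+\tilde aS$. By (5), their first five moments differ by $O(\epsilon_w)$. These moments are bounded, so the cumulants also differ by $O(\epsilon_w)$.

Put $u_I=a\langle\gamma\rangle_I$ and $\tilde u_I=\tilde a\langle\tilde\gamma\rangle_I$. By additivity of cumulants,

$$\kappa_j(a,u_I)-\operatorname{cum}_j(U_I)=k_j+O(\epsilon_w),\qquad j=1,\dots,5.\tag{11}$$

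Here $k_j$ is the $j$-th error cumulant under $\tilde P$ minus that under $P$. It does not depend on $I$, and $k_1=0$.

**Lemma C.2 (Oscillation).** *Let $\Omega_w=\sup d-\inf d$ over the whole window $[-w,w]$, and let $a>0$. For $h_0$ small and $J$ large:*

1. *$\Omega_w\lesssim\tilde a+Mw^p+\epsilon_w/a^2$.*
2. *If $\tilde a>0$, then $\Omega_w\lesssim Mw^p+\epsilon_w/(a\tilde a)^2$.*

*Proof.* Let $\omega$ be the largest oscillation of $d$ within a bin. Apply Lemma A.1(1) on each side to the Taylor polynomial of $d$ minus its constant term. This gives

$$\omega\lesssim\Omega_w/J+Mw^p.\tag{12}$$

For any two bins $I_1,I_2$, on the same or on opposite sides, form $b,\tilde b,A_j,\tilde A_j$ from $u_{I_1},u_{I_2},\tilde u_{I_1},\tilde u_{I_2}$. Since $\gamma$ and $\tilde\gamma$ are Lipschitz and $w\le h_0$, the conditions on $b$ and $\tilde b$ in Lemma C.1 hold for small $h_0$.

Equation (11) with $j=1$ reads $\langle d\rangle_I=u_I-\tilde u_I+O(\epsilon_w)$. Therefore

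$$\Omega_w\le2\omega+\max_{I_1,I_2}|b-\tilde b|+O(\epsilon_w).\tag{13}$$

The variable $U_I-\langle d\rangle_I$ is within $\omega$ of $\tilde aS$. For $j\ge2$ this implies

$$\operatorname{cum}_j(U_I)=\kappa_j(\tilde a,\tilde u_I)+O\big(\omega(\tilde a+\omega)^{j-1}\big).$$

Differencing (11) across the two bins eliminates $k_j$ and gives

$$|A_j-\tilde A_j|\lesssim\epsilon_w+\omega(\tilde a+\omega)^{j-1},\qquad j=2,\dots,5.\tag{14}$$

If $\omega\ge a$, then $|b-\tilde b|\le2\omega$. If $\omega<a$, then (14) gives $|A_j|\lesssim\epsilon_w+(\tilde a+\omega)^j$, and Lemma C.1(1) gives $|b|\lesssim\tilde a+\omega+\epsilon_w/a^2$. In both cases (13) yields

$$\Omega_w\lesssim\omega+\tilde a+\epsilon_w/a^2.\tag{15}$$

Insert (12) and absorb the term $\Omega_w/J$. This proves part 1.

For part 2, I claim that $\Omega_w\lesssim\omega+\epsilon_w/(a\tilde a)^2$. If $\omega\ge\tilde a$, this follows from (15). If $\omega<\tilde a$, it follows from (13), (14) and Lemma C.1(2). Insert (12) and absorb again. □

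### C.III Proofs of the Upper Bounds

**Proof of (6) for Theorem 2.** Let $C_3\ge1$ be a large constant. There are three cases, one for each of the bandwidths $w_1$, $w_3$ and $w_2$.

*Case 1: $a\le C_3(D+\zeta)$.* Lemma A.3 gives (6).

*Case 2: $a>C_3(D+\zeta)$ and $\tilde a\ge D^{1+4s}$.* By (4), $\epsilon_{w_3}\le\zeta D^{4+8s}\le\zeta(a\tilde a)^2$. Lemma C.2(2) gives $|[d]|\le\Omega_{w_3}\lesssim\zeta$.

*Case 3: $a>C_3(D+\zeta)$ and $\tilde a<D^{1+4s}$.* The plan is to transform the outcome so that the composition under $P$ drops out, and then to smooth over the composition under $\tilde P$.

Work on $[-w_2,w_2]$, where $\epsilon_{w_2}\le\zeta a^2\le a^3/C_3$. Put $d_0=d(0-)$ and $V=d(X)-d_0+\tilde aS$. By Lemma C.2(1),

$$|V|\lesssim D+\zeta\le a/C_3 .$$

The variable $Y^*=Y-c(X)-d_0$ equals $V+e$ under $\tilde P$, and $aS-d_0+e$ under $P$. Define

$$\Psi_1(y)=y,\qquad \Psi_2(y)=y^2-\tilde Ee^2,\qquad \Psi_3(y)=y^3-3y\tilde Ee^2-\tilde Ee^3 .$$

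Then

$$\tilde E[\Psi_j(Y^*)\mid X]=\tilde E[V^j\mid X],\qquad E[\Psi_j(Y^*)\mid X]=\text{const}+l_j\,a\gamma(X),$$

with $l_1=1$, $l_2=-2d_0$ and $l_3=a^2+3d_0^2-3k_2$.

For any bin, (11) with $j=1$ gives $u_I=d_0+O(a/C_3)$. With $j=2$ it then gives $k_2=a^2-d_0^2+O(a^2/C_3)$. Hence

$$l_3=6d_0^2-2a^2+O(a^2/C_3).$$

Choose $j=2$ if $|d_0|\ge a/2$, and $j=3$ otherwise. For $C_3$ large, $|l_j|\ge a^{j-1}/4$.

The test function $\Psi_1(Y^*)-\Psi_j(Y^*)/l_j$ has coefficients of norm $O(a^{-2})$. Under $P$, its conditional mean is a constant $F_0$, the same on both sides of the cutoff. Under $\tilde P$, with $\varphi(v)=v-v^j/l_j$, its conditional mean is

$$F(x)=\sum_{\pm}\frac{1\pm\tilde\gamma(x)}2\,\varphi\big(d(x)-d_0\pm\tilde a\big).$$

By (5), $|\langle F-F_0\rangle_I|\lesssim\epsilon_{w_2}/a^2\le\zeta$ for every bin.

All arguments of $\varphi$ are $O(a/C_3)$. This remains true when $d$ is replaced by its Taylor polynomial, because $Mw_2^p\le\zeta$. For $C_3$ large, $\varphi'\in[1/2,3/2]$ on an interval containing all these arguments.

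The coefficient of $\tilde\gamma$ in $F$ is therefore at most $3\tilde a/2$ in absolute value. Replacing $\tilde\gamma$ by its Taylor polynomial changes $F$ by

$$O(\tilde aw_2^s)=O(D^{1+4s}h^sD^{-4s})=O(\delta).$$

Replacing $d$ by its Taylor polynomial changes it by a further $O(\delta)$. On each side, $F$ is thus within $O(\delta)$ of a polynomial of degree at most $4p$. Lemma A.1(3) gives $|F(0\pm)-F_0|\lesssim\zeta$.

Since $\tilde\gamma$ is continuous and $\varphi'\ge1/2$, it follows that $|[d]|\le2|[F]|\lesssim\zeta$. □

**Proof of Corollary 3.** Evaluating (2) at $\delta=\rho_n(0)$ gives $h=H$. Hence $Mw_4^p\le\rho_n(0)\to0$ and $\epsilon_{w_4}=J\Xi h_0^{-1/2}\rho_n(0)$. In both classes $\tilde\tau-\tau=[\tilde c-c]$. In the first, apply Lemma B.1 on both sides with $w=w_4$ and $A\ge\Delta_0/2$. In the second, apply Lemma C.2(2) with $w=w_4$ and $a,\tilde a\ge\Delta_0/2$. Lemma A.2 converts both bounds into bounds on the root MSE. □

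## D Lower Bounds

In every construction, $X$ is uniform on $[-1,1]$ and $\iota>0$ is a small constant. I give two distributions $P_0,P_1$ in the class whose RD parameters differ by a multiple of $\iota\delta$ and which satisfy

$$n\int_{-1}^1\operatorname{Hel}^2(x)\,dx\lesssim\iota^2.\tag{16}$$

Here $\operatorname{Hel}(x)$ is the Hellinger distance between their conditional distributions of $Y$ given $X=x$.

The two samples are then at total variation distance $O(\iota)$. Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2) gives $\mathcal R_n\gtrsim\delta$. Moreover, an honest interval of level $1-\alpha$ contains both parameter values with $P_0$-probability at least $1-2\alpha-O(\iota)$, which proves the claim in Remark 1.

### D.I Distance between Mixtures

Let $f_0,f_1$ be the densities of $\theta_k+N$, $k=0,1$, where $N$ is standard normal with density $\phi$, and $\theta_k$ is bounded and independent of $N$. Let $G_k(t)=Ee^{t\theta_k}$. Expanding $f_k/\phi$ in Hermite polynomials gives

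$$\int\frac{(f_1-f_0)^2}{\phi}=\sum_{j\ge1}\frac{(E\theta_1^j-E\theta_0^j)^2}{j!}=\frac1\pi\int_{\mathbb C}|G_1(t)-G_0(t)|^2e^{-|t|^2}\,d^2t.\tag{17}$$

Suppose the law of $\theta_0$ is at least one half of a symmetric probability law. Then $f_0\gtrsim\phi$, since $\phi(y-\theta)+\phi(y+\theta)\ge2e^{-\theta^2/2}\phi(y)$. In that case (17) bounds the squared Hellinger distance up to a constant.

Write $O^*(\xi)$ for a function bounded by $C\xi e^{C|t|}$ on $\mathbb C$. Then $G_1-G_0=O^*(\xi)$ implies $\operatorname{Hel}\lesssim\xi$.

**Lemma D.1 (Two Binary Components).** *Let $0\le D_2\le D_1\le1$, $|u_1|\le D_1/2$, $|u_2|\le D_2$ and $|v|\le1$. With independent signs $S_1,S_2$, let*

- *$\theta_0=D_1S_1+D_2S_2$, where $D_1ES_1=u_1$ and $ES_2=0$;*
- *$\theta_1=v+D_1S_1+D_2S_2$, where $ES_1=0$ and $D_2ES_2=u_2$.*

*Then*

$$\operatorname{Hel}\lesssim|v+u_2-u_1|+|u_1D_1^2-u_2D_2^2|+D_1^2\big(|u_1|D_1^2+|u_2|D_2^2\big)+v^2+|vu_2| .$$

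*Proof.* Put $\mathrm{ch}_k=\cosh(D_kt)$ and $\mathrm{sh}_k=\sinh(D_kt)/D_k$, read as $t$ if $D_k=0$. Then

$$G_0=\mathrm{ch}_2(\mathrm{ch}_1+u_1\mathrm{sh}_1),\qquad G_1=e^{vt}\mathrm{ch}_1(\mathrm{ch}_2+u_2\mathrm{sh}_2).$$

Using $\mathrm{sh}_k=t\,\mathrm{ch}_k-D_k^2t^3/3+O^*(D_k^4)$,

$$\begin{aligned}G_1-G_0={}&(v+u_2-u_1)\,t\,\mathrm{ch}_1\mathrm{ch}_2+\frac{t^3}3\big(u_1D_1^2\mathrm{ch}_2-u_2D_2^2\mathrm{ch}_1\big)\\&+O^*\big(|u_1|D_1^4+|u_2|D_2^4+v^2+|vu_2|\big).\end{aligned}$$

Since $\mathrm{ch}_k=1+O^*(D_1^2)$, the claim follows from (17). □

### D.II Least Favorable Designs

Fix smooth functions $\Phi,\chi$ with values in $[0,1]$. Let $\Phi$ equal one on $[-1,1]$ and zero outside $[-2,2]$. Let $\chi$ equal zero on $(-\infty,0]$ and one on $[1,\infty)$. With $h,H,D$ as in (2), put

$$\tau_*(x)=\iota\delta\,\Phi(x/H),\qquad v(x)=\tau_*(x)\mathbb 1\{x\ge0\},\qquad v_r(x)=\tau_*(x)\chi(x/r).$$

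For small $\iota$, $\tau_*\in\mathcal F_p(M)$: it is constant on $[-1,1]$ if $H=1$, and otherwise $\delta=MH^p$. For $r\le H$, the smooth function $v_r$ equals $v$ outside $[0,r]$, and its $s$-th derivative is $O(\iota\delta/r^s)$.

**Theorem 1, first term.** Let $\delta=\rho_n(4)$, so that $HD^4=h$. Both designs have standard normal errors and $m(x,z)=D(2z-1)$.

- Under $P_0$ there is no treatment effect and $\gamma=v_h/D$.
- Under $P_1$ the effect is $\tau_*$ in both groups and $\gamma=0$.

Since $\delta=Dh^s$, both $v_h/D$ and its $s$-th derivative are $O(\iota)$. The designs therefore lie in the class.

Apply Lemma D.1 with $D_1=D$, $u_1=v_h$ and $D_2=u_2=0$. The distance $\operatorname{Hel}(x)$ is $O(\iota\delta)$ on $[0,h]$, is $O(\iota\delta(D^2+\delta))$ on $[h,2H]$, and is zero elsewhere. By (3), the left side of (16) is of order at most

$$\iota^2n\delta^2(h+HD^4+\delta^2)\le3\iota^2 .$$

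**Theorem 1, second term.** It suffices to treat the case in which this term is the larger one. Then $D=C_{\Delta\tau}$. Both designs have standard normal errors, $m=0$ and $\tau(x,z)=D(2z-1)/2$. Let $\gamma=\iota h^s\Phi(x/h)$ under $P_0$ and $\gamma=0$ under $P_1$.

The RD parameters differ by $\iota\delta/2$. Lemma D.1 with $D_1=D/2$ and $v=D_2=u_2=0$ gives $\operatorname{Hel}(x)\lesssim\iota\delta$ on $[0,2h]$. The distance is zero elsewhere, so (16) holds.

**Theorem 2.** Let $\delta=\rho_n(8+16s)$, so that $HD^{8+16s}=h$. Put

$$D_1=D,\qquad D_2=\tfrac12D^{1+4s},\qquad \lambda=D_2/D_1\le\tfrac12,\qquad r=h/D^4\in[h,H],$$

$$u_2=-\frac{v_r}{1-\lambda^2},\qquad u_1=v_h+u_2 .$$

- Under $P_0$ the group is $S_1$, with half-gap $D_1$ and $\gamma=u_1/D_1$. There is no treatment effect. The error is $D_2S_2+N$, with $S_2$ a fair sign.
- Under $P_1$ the group is $S_2$, with half-gap $D_2$ and $\gamma=u_2/D_2$. The effect is $\tau_*$. The error is $D_1S_1+N$, with $S_1$ a fair sign.

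Since $D_1h^s=\delta$ and $D_2r^s=\delta/2$, both functions $\gamma$ and their $s$-th derivatives are $O(\iota)$. Both designs therefore lie in $\mathcal F^{Unknown}(M)$.

For $x\ge h$ one has $v+u_2-u_1=0$. For $x\ge r$ one also has $u_1=\lambda^2u_2$, that is, $u_1D_1^2=u_2D_2^2$. Lemma D.1 gives

$$\operatorname{Hel}(x)\lesssim\iota\delta\times\begin{cases}1,&0\le x<h,\\ D^2+\delta,&h\le x<r,\\ D^{4+8s}+\delta,&r\le x\le2H,\end{cases}$$

and the distance is zero elsewhere. The left side of (16) is thus of order at most

$$\iota^2n\delta^2\big(h+rD^4+HD^{8+16s}+\delta^2\big)\le4\iota^2.\qquad\square$$

### D.III Proof of Proposition 4

**Part (a).** On each side of the cutoff, the pooled regression function has a bounded $s$-th derivative. The standard bias and variance bounds for local polynomial regression (Tsybakov 2009, section 1.6) give the rate $\rho_n(\infty)$ for the base RD estimator, truncated to $[-2B,2B]$.

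For the lower bound, take $\delta=\rho_n(\infty)$, so that $\delta=h^s$. Let $f$ be the standard logistic density, which satisfies $|f'|\le f$ and $|f''|\le f$. Give the group with sign $S$ the untreated outcome density $f-Sf'$. These two densities are mirror images with means $\pm1$. They have the same variance, which a fixed rescaling of $Y$ makes equal to one.

Under $P_0$, let there be no effect and let $\gamma=\iota\delta\chi(x/h)$. The conditional density of $Y$ is then $f-\gamma f'$. Under $P_1$, let $\gamma=0$ and let the effect be the constant $\iota\delta$. The conditional density is then $f(\cdot-\iota\delta)$ for $x\ge0$ and $f$ for $x<0$.

Taylor's theorem and $f(y-u)\le e^{|u|}f(y)$ give

$$|f(y-\iota\delta)-f(y)+\iota\delta f'(y)|\lesssim\iota^2\delta^2f(y).$$

Hence $\operatorname{Hel}(x)$ is $O(\iota\delta)$ on $[0,h]$ and $O(\iota\delta^2)$ on $[h,1]$. Since $\delta^2\le h$, (16) holds.

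**Part (b).** Take $\delta=\rho_n(4K-4)$, so that $HD^{4K-4}=h$. Let $\xi_z$ and $\pi_z$ be the nodes and weights of the $K$-point Gauss–Hermite rule. They define a symmetric distribution whose first $2K-1$ moments are those of a standard normal. Its moment generating function $\Gamma$ therefore satisfies $\Gamma'(t)-t\Gamma(t)=O(|t|^{2K-1}e^{C|t|})$.

Give group $z$ the untreated mean $D\xi_z$. Under $P_0$, let there be no effect and let the shares be $\pi_z(1+\xi_zv_h(x)/D)$. Under $P_1$, let the effect be $\tau_*$ and let the shares be $\pi_z$. The shares are admissible for small $\iota$, and

$$G_1-G_0=(e^{vt}-1)\Gamma(Dt)-\frac{v_h}{D}\,\Gamma'(Dt)=O^*\big(|v-v_h|+|v_h|D^{2K-2}+v^2\big).$$

By (17), the left side of (16) is of order at most $\iota^2n\delta^2(h+HD^{4K-4}+\delta^2)\le3\iota^2$. □
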